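# Trading Devices for Bits: The Minimax Rate of High-Dimensional Nonconvex Federated Learning with Low-Precision Weights and Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-precision weights shorten the computing delay of federated learning (FL), but standard convergence bounds for them contain an error floor. This paper determines how far more devices, or more time, can compensate for missing weight bits. We consider nonconvex losses whose gradients are analytic and bounded in a complex tube. Each gradient pass uses a fresh sample and weights on a symmetric uniform grid, while accumulation and the server model are in full precision. For fleets with unequal precisions, speeds and data, we characterize the minimax expected gradient norm, up to logarithmic factors, by an extremal problem in one complex variable. The characterization requires that each device can afford one pass per round and that the dimension is at least of order the cube of the total number of passes. The upper bound alone allows any number of passes polynomial in the dimension. For identical devices, gradient norm $\epsilon$ takes $\widetilde\Theta(\epsilon^{-1-2/\alpha})$ passes in total, where $\alpha=\frac4\pi\arctan e^{-\pi\rho/2}$ and $\rho$ is the rounding radius divided by the analyticity radius. We also show that devices of different precisions that share a loss can be polynomially more accurate together than either is alone.

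## I. Introduction

The service delay of FL is the time spent on local computing and communication before the model reaches a target accuracy. Weight quantization makes each local pass faster. It also changes what a device can observe, since gradients are then available only at the points of a grid.

Chen et al. [1] choose weight precisions, gradient precisions and local iteration counts to minimize this delay over heterogeneous devices. Their design rests on a nonconvex convergence bound with a residual term proportional to $\sum_n p_n^2\delta_{w,n}$. Here $p_n$ is the aggregation weight of device $n$, and $\delta_{w,n}$ measures its weight quantization error. For $N$ identical devices this term decreases like $1/N$, which suggests that a larger fleet can substitute for more bits. We ask whether such an exchange is possible, and what its best rate is over all algorithms.

Smoothness alone does not permit the exchange, because a smooth loss can hide its stationary points between grid points (Section III). Analytic losses, which arise from logistic and tanh units, cannot be modified locally in this way. For them we find the rate. Our contributions are as follows.

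- **A minimax characterization.** We associate with each fleet a number $\epsilon_\star$ defined by a problem in one complex variable. Under the conditions in the abstract, the best expected gradient norm is $\widetilde\Theta(\epsilon_\star)$. The lower bound holds for all adaptive randomized algorithms, even with unlimited communication.
- **An algorithm attaining it.** Devices add extra rounding noise and combine their gradients with signed weights. To reach gradient norm $\widetilde O(\epsilon)$, the algorithm uses at most $\epsilon^{-2}$ rounds with quantized uploads.
- **An explicit exchange rate.** At a common precision and speed, each device needs $\widetilde\Theta(\epsilon^{-1-2/\alpha}/N_\alpha)$ passes. The effective fleet size $N_\alpha$ is the exponential of a Rényi entropy of $p$. It equals the familiar $1/\sum_np_n^2$ at full precision.
- **A benefit of mixed precision.** Two devices with different finite precisions and a shared loss, each limited to accuracy about $\epsilon$ alone, together reach $\epsilon^{1+\kappa}$ for some $\kappa>0$.

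Section II gives the model, and Section III introduces the extremal problem. Section IV presents the algorithm, the theorems and their consequences for service delay. Related work is in Section V and conclusions are in Section VI. The appendices contain the proofs.

## II. Federated Learning with Low-Precision Weights

### A. FL framework

A server and $N$ devices seek a stationary point of

$$F(w)=\sum_\ell p_\ell F_\ell(w),\qquad w\in\mathbb R^d,$$

where $p$ is a finite probability vector. Device $n$ has access to the loss $F_{\ell(n)}$. The case $\ell(n)=n$ is the heterogeneous-data setting of [1]. A single index $\ell$ describes a shared data distribution.

Device $n$ computes with weights in

$$\mathcal G_n=\delta_n(\mathbb Z+\tfrac12)^d .$$

These are the levels of a symmetric uniform quantizer with an even number of levels, continued without clipping. For a full-precision device we put $\delta_n=0$ and $\mathcal G_n=\mathbb R^d$.

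**Assumption 1.** Each $F_\ell$ extends holomorphically to the tube $\mathcal T_r=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<r\}$, where $\|\nabla F_\ell(z)\|\le\tau$. Moreover, $F(0)-\inf_{\mathbb R^d} F\le\Delta$.

Vector norms are Euclidean. As an example, take the logistic loss of the network $\sum_j a_j\tanh\langle w_j,x\rangle$, with fixed $\|a\|\le1$ and inputs $\|x\|\le1$. It satisfies Assumption 1 with $r=1/2$ and $\tau=2$ at every width.

**Assumption 2.** A *pass* of device $n$ at $x\in\mathcal G_n$ returns a vector with mean $\nabla F_{\ell(n)}(x)$ and variance at most $\sigma^2$. Each pass uses fresh randomness.

We measure precision by

$$\rho_n=\frac{\sqrt d\,\delta_n}{2r},$$

the largest distance to the grid in units of $r$. One more bit halves $\rho_n$. We assume $\rho_n\le\bar\rho$ for an arbitrary fixed $\bar\rho$.

The precision constraint applies to the weights used in passes. Accumulators and the server model are unrestricted. An upload may be compressed by an unbiased quantizer $Q_{g,n}$ with $\mathbb E\|Q_{g,n}(y)-y\|^2\le\delta_{g,n}\|y\|^2$.

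### B. Service delay and minimax error

A *scheme* adaptively chooses devices and query points, using at most $K_n\ge1$ passes on device $n$. It outputs a point $\hat w\in\mathbb R^d$. Its communication, memory and other computation are unrestricted. Define

$$\mathcal E=\inf_{\text{schemes}}\ \sup_{\text{losses, oracles}}\ \mathbb E\|\nabla F(\hat w)\|,$$

where the supremum is subject to Assumptions 1 and 2.

Let $t_n$ be the delay of one pass on device $n$, and let $T_n^{cm}$ be its communication and other overhead per round. As in [1], a synchronous scheme with $R$ rounds and $H_n$ passes per round has service delay

$$R\max_n\,(H_nt_n+T_n^{cm}).$$

Any scheme with delay at most $T$ makes at most $T/t_n$ passes on device $n$.

We write

$$\bar K=\sum_nK_n,\qquad K_{\min}=\min_nK_n,\qquad \Lambda=2+\tfrac12\log\bar K .$$

Constants $c,C$ depend only on the positive parameters $\tau,\sigma,\Delta/r$, on $\bar\rho$, and on the integer $P$ in Theorem 1. The notations $\widetilde O$ and $\widetilde\Theta$ hide such constants and powers of $\Lambda$.

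## III. Understanding the Impact of Weight Precision

### A. Smoothness is not enough

Suppose that every $\delta_n$ is positive. Then a ball around the origin contains no grid point. Consider

$$F_\pm(w)=\sqrt{1+\|w\|^2}\ \pm\ w_1B(\|w\|^2),$$

where $B$ is smooth, equals $1$ near zero, and makes the second term vanish outside half that ball. The two losses have identical gradients on every grid.

However, $\|\nabla F_+\|+\|\nabla F_-\|$ is at least twice the gradient norm of either term. It is therefore bounded below everywhere, by a constant depending only on $\min_n\sqrt d\,\delta_n$. When all passes use grid weights, no number of devices removes this floor.

### B. A problem in one complex variable

Rescale so that $r=1$. For $\xi$ uniform on $\{\pm d^{-1/2}\}^d$, let

$$V_\ell(s)=\mathbb E\,\nabla F_\ell(w+s\xi).\tag{1}$$

This function is even, holomorphic and bounded on the strip $|\operatorname{Im}s|<1$. We want $V_\ell(0)$. In high dimension, randomized rounding lets device $n$ estimate $V_{\ell(n)}(s)$ for real $s>\rho_n$.

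Let $\mathcal B$ be the set of even holomorphic functions on this strip that are real on $\mathbb R$ and bounded by $1$. Write $\|g\|_\rho=\sup_{s\ge\rho}|g(s)|$.

**Definition 1 (Fleet modulus).** For positive real budgets $k=(k_n)$, set

$$\Omega(k)=\sup\Big\{\sum_\ell p_\ell g_\ell(0):\ g_\ell\in\mathcal B,\ \ \sum_nk_n\|g_{\ell(n)}\|_{\rho_n}^2\le1\Big\}.\tag{2}$$

The *critical accuracy* $\epsilon_\star\in(0,1]$ is the solution of

$$\Omega(\epsilon_\star K_1,\dots,\epsilon_\star K_N)=\epsilon_\star .\tag{3}$$

Scaling the functions in (2) gives $\Omega(k)\le\Omega(k/a^2)\le a\,\Omega(k)$ for $a\ge1$. Hence $\epsilon\mapsto\Omega(\epsilon K)$ is continuous and nonincreasing. Constant functions give $\min\{1,(\epsilon\bar K)^{-1/2}\}\le\Omega(\epsilon K)\le1$. Thus (3) has exactly one solution, and

$$\epsilon_\star\ge\bar K^{-1/3}.\tag{4}$$

Informally, $\Omega(k)$ is the accuracy with which the fleet can learn one gradient. Equation (3) says that nonconvex training costs as much as $1/\epsilon$ such gradients.

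For a single constraint, the extremal problem has an explicit solution up to a factor of two.

**Proposition 1.** *Let*

$$\alpha(\rho)=\frac2\pi\arcsin\frac1{\cosh(\pi\rho/2)}=\frac4\pi\arctan e^{-\pi\rho/2}.$$

*For $0<\eta\le1$,*

$$\tfrac12\eta^{\alpha(\rho)}\le\sup\{g(0):g\in\mathcal B,\ \|g\|_\rho\le\eta\}\le\eta^{\alpha(\rho)}.$$

In particular, when $\ell(n)=n$, the modulus $\Omega(k)$ lies between one half of

$$\max\Big\{\sum_np_n\eta_n^{\alpha(\rho_n)}:\ 0\le\eta_n\le1,\ \sum_nk_n\eta_n^2\le1\Big\}\tag{5}$$

and (5) itself.

## IV. Minimizing the Service Delay

### A. Algorithm

The basic operation is a *signed pass* at a point $w\in\mathbb R^d$. The device draws a noise radius and rounds $w$ to its grid with noise of that size. It then makes one pass and multiplies the result by a signed scalar. Lemma 3 specifies the distributions, which do not depend on the loss. Summed over the fleet, the means of these signed passes approximate $\nabla F(w)$.

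Put $\epsilon=\max\{\epsilon_\star,K_{\min}^{-1/2}\}$. If $\epsilon>1/4$, output $0$. Otherwise set

$$J=\lceil\log_2(1/\epsilon)\rceil+1,\qquad R=\Big\lfloor\frac1{J\epsilon^2}\Big\rfloor,\qquad b_n=\Big\lfloor\frac{K_n}{RJ}\Big\rfloor,\qquad H_n=Jb_n.$$

Let $z_1,\dots,z_J$ be the Chebyshev nodes of the first kind on $[-1/4,1/4]$, with Lagrange polynomials $L_j$. Define $\beta_j=L_j(\epsilon)-(1-\epsilon)L_j(0)$.

> **Algorithm 1: FL with signed passes**
>
> Initialize $w^0=m^0=0$. For $k=0,\dots,R-1$:
>
> 1. The server broadcasts $w^k$ and $v^k=-m^k/\|m^k\|$. If $m^k=0$, it uses any unit vector.
> 2. For each $j$, device $n$ averages $b_n$ independent signed passes at $w^k+z_jv^k$, obtaining $\bar Y_{n,j}$.
> 3. Device $n$ uploads $U_n=Q_{g,n}\big(\sum_j\beta_j\bar Y_{n,j}\big)$.
> 4. The server sets $w^{k+1}=w^k+\epsilon v^k$ and $m^{k+1}=(1-\epsilon)m^k+\sum_nU_n$.
>
> Output a uniformly random element of $w^0,\dots,w^{R-1}$.

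### B. Convergence and optimality

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold. Suppose that $\bar K\le d^P$ for an integer $P\ge1$ and that $\delta_{g,n}\le1/H_n$. Algorithm 1 respects the budgets $K_n$, uses at most $\epsilon_\star^{-2}$ rounds, and satisfies*

$$\mathbb E\|\nabla F(\hat w)\|\le C\Lambda^{4P+3}\big(\epsilon_\star+K_{\min}^{-1/2}\big).$$

Stochastic rounding with $O(\log(dH_n))$ bits per uploaded coordinate meets the condition on $\delta_{g,n}$.

**Theorem 2 (Lower bound).** *If $d\ge C\bar K^3$, then $\mathcal E\ge c\,\Lambda^{-2}\epsilon_\star$.*

Together the theorems give

$$\mathcal E=\widetilde\Theta(\epsilon_\star)\qquad\text{whenever } d\ge C\bar K^3\text{ and }K_{\min}\ge\epsilon_\star^{-2}.$$

### C. Consequences for fleet design

All three corollaries assume $d\ge C\bar K^3$.

**Corollary 1 (Service delay).** *Let $T\ge\max_nt_n$ and $K_n=\lfloor T/t_n\rfloor$. Every scheme with delay at most $T$ has worst-case error at least $c\Lambda^{-2}\epsilon_\star$. If $T\ge\epsilon_\star^{-2}\max_n(t_n+T_n^{cm})$, with uploads as in Theorem 1, then Algorithm 1 reaches error $\widetilde O(\epsilon_\star)$ within delay $2T$.*

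**Corollary 2 (Devices for bits).** *Suppose that $\ell(n)=n$, $\rho_n=\rho$ and $K_n=K$. Put $\alpha=\alpha(\rho)$ and*

$$N_\alpha=\Big(\sum_np_n^{2/(2-\alpha)}\Big)^{-(2-\alpha)/\alpha}.$$

*If $N_\alpha\le K^{1/\alpha-1/2}$, then*

$$\mathcal E=\widetilde\Theta\big((N_\alpha K)^{-\alpha/(2+\alpha)}\big).$$

*The same statement holds for a shared loss, with $N_\alpha=N$.*

In this regime, accuracy $\epsilon$ costs about $\epsilon^{-1-2/\alpha}/N_\alpha$ passes per device. Equal weights give $N_\alpha=N$, so the speedup is linear at every precision. In the table, each successive positive value of $\rho$ corresponds to one more weight bit.

| $\rho$ | 2 | 1 | 1/2 | 1/4 | 1/8 | 0 |
|---|---|---|---|---|---|---|
| $\alpha$ | 0.055 | 0.261 | 0.545 | 0.756 | 0.876 | 1 |
| exponent $1+2/\alpha$ | 37.4 | 8.66 | 4.67 | 3.64 | 3.28 | 3 |

**Corollary 3 (Mixed precision).** *Let two devices share a loss, with fixed $0<\rho_1<\rho_2$. For $0<\theta<1$, give them budgets $K_i=\lceil\theta^{-1-2/\alpha(\rho_i)}\rceil$. Each device alone has minimax error $\widetilde\Theta(\theta)$. Together they achieve $\widetilde O(\theta^{1+\kappa})$, where $\kappa>0$ depends only on $\rho_1,\rho_2$.*

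Selecting the best single precision class can therefore lose a polynomial factor.

## V. Related Work

**Low-precision training.** Li et al. [2] established error floors for training with rounded weights, and weight averaging can lower them [3]. Recent nonconvex guarantees still contain a weight quantization floor [1], [4], [5]. For least squares, unbiased weight rounding already gives unbiased gradients [6]. Wang and Mahoney [7] obtain sharp laws for SGD with rounded features in a linear model. Our bounds concern all algorithms and nonlinear gradients. Our upper bound needs more regularity than [1], [2], [4], [5], and Section III-A shows that some such strengthening is necessary.

**Lower bounds.** The bounds in [8]–[10] restrict gradient messages, whereas ours restricts query points. Our proof uses the hidden-chain method of Carmon et al. [11] and the rare-revelation oracle of Arjevani et al. [12]. Their constructions use exactly flat regions, which analytic functions cannot have. We build an analytic chain whose coupling term stays bounded on a complex tube at every chain length. This allows the coupling to be multiplied by a near-extremizer of (2).

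**Extrapolation.** Adding noise and extrapolating to zero noise is the idea behind simulation-extrapolation [13] and quantum error mitigation [14]. The latter has also been used in federated quantum learning [15]. Fractional-power accuracy in analytic continuation is classical; see [16], [17]. Proposition 1 is an instance of the two-constants theorem [18], and the passage from a modulus to a linear estimator follows Donoho [19].

**Variance reduction.** Stochastic Hessian-vector products give $\epsilon^{-3}$ complexity at full precision [20]. Our server recursion adapts the normalized second-order momentum of Tran and Cutkosky [21]. It replaces those products by high-order differences, in the spirit of [22].

We are not aware of an earlier matching rate for nonconvex stochastic optimization at a fixed weight precision.

## VI. Conclusion

For analytic losses in high dimension, weight precision determines a convergence exponent, and more devices can compensate for fewer bits. One extremal problem describes this exchange for fleets with unequal precisions, speeds and data.

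The converse is proved only for $d\ge C\bar K^3$ and for fresh samples. We have not shown that the number of rounds is optimal. Clipping, quantized activations, limited accumulator memory, and reuse of one sample at several points are outside the model.

## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

Replacing $F_\ell(w)$ by $F_\ell(rw)/r$, we take $r=1$ in all appendices. Put $\gamma=\Lambda^{-2}$, and note that $\bar Ke^{-2\Lambda}\le1$. The total variation of a measure is written $\|\mu\|$.

By Cauchy's estimates, $F$ is $\tau$-smooth on $\mathbb R^d$. Partial derivatives of $\nabla F_\ell$ of any fixed order are bounded there, independently of $d$.

We use the following form of the two-constants theorem [18]. Let $g$ be bounded and holomorphic on a simply connected proper domain, with $\limsup|g|\le M_i$ on the pieces $E_i$ of a finite Borel partition of its boundary. Then $|g(z)|\le\prod_iM_i^{a_i}$, where $a_i$ is the harmonic measure of $E_i$ at $z$.

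### A.2 Key Lemmas

**Lemma 1 (Stability near a ray).** *Let $g\in\mathcal B$, $\rho\ge0$ and $\eta=\max\{\|g\|_\rho,e^{-\Lambda}\}$. Then $|g(s)|\le e^2\eta$ for every complex $s$ within distance $\gamma$ of $[\rho,\infty)$.*

*Proof.* Let $s_0$ be the point of the ray nearest to $s$, and assume $s\ne s_0$. Slit the unit disc centered at $s_0$ along $[s_0,s_0+1)$. The map $\zeta=\sqrt{s-s_0}$ takes this domain to the upper half-disc. There the circular arc has harmonic measure

$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi\arctan|\zeta|\le2\sqrt\gamma .$$

Hence $|g(s)|\le\eta^{1-2/\Lambda}\le e^2\eta$. ∎

**Lemma 2 (Simulating a noise radius on the grid).** *Fix a device with precision $\rho$, a point $w$, and $s\ge\rho+\gamma$. Put $M=C\Lambda^{4P}(1+s)^{5P}$. There is a random pair $(X,W)$, not depending on the loss, with $X$ on the device's grid and $|W|\le M$, such that*

$$\|\mathbb E[W\nabla F_\ell(X)]-V_\ell(s)\|\le Md^{-P/2}.$$

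*Proof.* If $\rho=0$, take $X=w+s\xi$ and $W=1$. Otherwise use the offsets $Z_i=\sqrt d(X_i-w_i)$, each of which lies on a grid of step $2\rho$. Let $\pi$ be uniform on $\{\pm s\}$ and put $D=1+s+2(P+2)\bar\rho$.

*One coordinate.* Replace each atom of $\pi$ by its Lagrange interpolation weights on $P+2$ consecutive grid points surrounding it. This gives a signed grid measure $\tilde\pi_i$ on $[-D,D]$. It agrees with $\pi$ on polynomials of degree at most $P+1$, and $1\le\|\tilde\pi_i\|\le C_P$.

Set $\chi=\gamma^2/(8D^2)$. We construct a probability measure

$$\nu_i=\chi\,\frac{|\tilde\pi_i|}{\|\tilde\pi_i\|}+(1-\chi)\nu_i'$$

on the grid, with mean $0$ and second moment $s^2$. These requirements prescribe a mean $a$ for $\nu_i'$, with $|a|\le2\chi D$. They also prescribe a variance $v$, with

$$2s^2\ge v\ge s^2-\chi D^2-4\chi^2D^2\ge\rho^2.$$

Unbiased rounding of $a$ to its two neighbors has variance at most $\rho^2$. Unbiased rounding of $a\pm\sqrt v$, with a fair sign, has variance at least $v$. Both have mean $a$, so a suitable mixture gives $\nu_i'$. It is supported in $[-3D,3D]$.

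Define

$$\pi_{i,\theta}=(1-\theta)\nu_i+\theta\pi,\qquad \nu_{i,\theta}=(1-\theta)\nu_i+\theta\tilde\pi_i .$$

The first is a probability measure for $0\le\theta\le1$. The second is a probability measure on the grid for $0\le\theta\le\theta_0:=\chi/(2C_P)$.

*All coordinates.* Let $\Phi(\theta)$ be the mean of $\nabla F_\ell(w+Z/\sqrt d)$ under $\bigotimes_i\pi_{i,\theta}$. Then $\Phi(1)=V_\ell(s)$.

The measure $\pi-\nu_i$ annihilates quadratics. Taylor's formula with integral remainder therefore gives $\int f\,d(\pi-\nu_i)=\int f'''(z)k_i(z)\,dz$, with $\|k_i\|_{L^1}\le CD^3$.

The derivative $\Phi^{(P)}$ is a sum of at most $d^P$ terms. Each has this signed measure in $P$ distinct coordinates and probability measures in the others. Every derivative in $Z$ contributes a factor $d^{-1/2}$. Thus

$$\sup_{[0,1]}\|\Phi^{(P)}\|\le Cd^PD^{3P}d^{-3P/2}=CD^{3P}d^{-P/2}.$$

For $\theta\le\theta_0$, replace $\pi_{i,\theta}$ by $\nu_{i,\theta}$ one coordinate at a time, as in Lindeberg's argument. Their first $P+1$ moments agree, so the total change in the mean is at most $CD^{P+2}d^{-P/2}$.

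Finally, extrapolate polynomially to $\theta=1$ from the nodes $j\theta_0/P$, $0\le j<P$. The weights $c_j$ satisfy $\sum_j|c_j|\le C(D/\gamma)^{2P}$, and the remainder for $\Phi$ is at most $\sup\|\Phi^{(P)}\|$.

Draw $j$ with probability proportional to $|c_j|$, and draw $Z$ from $\bigotimes_i\nu_{i,j\theta_0/P}$. Set $W=\operatorname{sign}(c_j)\sum_{j'}|c_{j'}|$. The preceding bounds prove the claim. ∎

**Lemma 3 (Signed passes).** *Let $\epsilon_\star\le\epsilon\le1$ and $\bar K\le d^P$. For every $w$, device $n$ can produce a vector $Y_n(w)$ with one pass, such that*

$$\Big\|\sum_n\mathbb EY_n(w)-\nabla F(w)\Big\|\le C\Lambda^{4P}\epsilon,\qquad \mathbb E\|Y_n(w)\|^2\le A_n.$$

*The numbers $A_n$ do not depend on $w$, and $\sum_nA_n/K_n\le C\Lambda^{8P}\epsilon^3$.*

*Proof.* Let $I_n=[\rho_n+\gamma,\infty)$. Let $\mathcal X$ be the real vector space of tuples $g=(g_\ell)$ of multiples of functions in $\mathcal B$ that tend to zero at $+\infty$. Embed $\mathcal X$ in $\mathcal X\times\prod_nC_0(I_n)$ by $g\mapsto(g,(g_{\ell(n)}|_{I_n})_n)$. Give the product the norm

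$$\max_\ell\sup_{|\operatorname{Im}s|<1}|g_\ell(s)|+\Big(\sum_n\epsilon K_n\|f_n\|_\infty^2\Big)^{1/2}.$$

If an embedded tuple has norm at most $1$, Lemma 1 gives

$$\sum_n\epsilon K_n\|g_{\ell(n)}\|_{\rho_n}^2\le2e^4.$$

Since $\Omega(\epsilon K)\le\epsilon$, the functional $g\mapsto\sum_\ell p_\ell g_\ell(0)$ has norm at most $\sqrt2e^2\epsilon\le11\epsilon$ on the embedded space.

The Hahn–Banach and Riesz theorems now give signed measures $\mu_n$ on $I_n$ with

$$\sum_n\frac{\|\mu_n\|^2}{\epsilon K_n}\le(11\epsilon)^2\tag{6}$$

and, for every $g\in\mathcal X$,

$$\Big|\sum_\ell p_\ell g_\ell(0)-\sum_n\int g_{\ell(n)}\,d\mu_n\Big|\le11\epsilon\max_\ell\sup|g_\ell|.$$

Apply this to $g_\ell(s)=e^{-s^2}\langle u,V_\ell(s)\rangle$ for each real unit vector $u$. It follows that

$$\Big\|\nabla F(w)-\sum_n\int e^{-s^2}V_{\ell(n)}(s)\,d\mu_n(s)\Big\|\le C\epsilon .\tag{7}$$

Device $n$ draws $s$ from $|\mu_n|/\|\mu_n\|$ and then $(X,W)$ from Lemma 2. If $\tilde g$ is the result of its pass at $X$, it returns

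$$Y_n=\|\mu_n\|\,\frac{d\mu_n}{d|\mu_n|}(s)\,e^{-s^2}W\tilde g .$$

If $\mu_n=0$, it returns zero.

The function $e^{-s^2}(1+s)^{5P}$ is bounded for $s\ge0$, so we may take $A_n=C\Lambda^{8P}\|\mu_n\|^2$. The bound on $\sum_nA_n/K_n$ follows from (6).

By (6) and Cauchy–Schwarz, $\sum_n\|\mu_n\|\le11\epsilon\sqrt{\bar K}$. The bias in addition to (7) is therefore at most $C\Lambda^{4P}\epsilon\sqrt{\bar K}d^{-P/2}\le C\Lambda^{4P}\epsilon$. ∎

**Lemma 4 (Gradient increments).** *We have $\sum_j|\beta_j|\le10J^3\epsilon$. For every real $w$ and real unit vector $v$,*

$$\Big\|\sum_j\beta_j\nabla F(w+z_jv)-\nabla F(w+\epsilon v)+(1-\epsilon)\nabla F(w)\Big\|\le CJ^3\epsilon^2 .$$

*Proof.* In terms of the Chebyshev polynomials $\mathsf T_i$,

$$L_j(z)=\frac1J\Big(1+2\sum_{i=1}^{J-1}\mathsf T_i(4z_j)\mathsf T_i(4z)\Big).$$

Thus $|L_j|\le2$ on $[-1/4,1/4]$, and Markov's inequality gives $|L_j'|\le8J^2$ there. Hence $|\beta_j|\le10J^2\epsilon$.

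The function $z\mapsto\nabla F(w+zv)$ has Taylor coefficients of norm at most $\tau$. The expression in the lemma vanishes on its Taylor polynomial of degree $J-1$. The remainder vanishes at $0$. On $[-1/4,1/4]$, the remainder and its derivative have norm at most $C2^{-J}\le C\epsilon$. This proves the bound. ∎

### A.3 Main Results

If $\epsilon>1/4$, the theorem follows from $\|\nabla F\|\le\tau$. Otherwise $R\ge1/(2J\epsilon^2)$ and $b_n\ge\lfloor\epsilon^2K_n\rfloor\ge\epsilon^2K_n/2$. Also $RH_n\le K_n$ and $R\le\epsilon_\star^{-2}$.

Put $\Gamma=C\Lambda^{4P+3}$, noting that $J\le C\Lambda$ by (4). The tracking error $E^k=m^k-\nabla F(w^k)$ satisfies

$$E^{k+1}=(1-\epsilon)E^k+\Big[\sum_nU_n-\nabla F(w^{k+1})+(1-\epsilon)\nabla F(w^k)\Big].$$

By Lemmas 3 and 4, the conditional mean of the bracket has norm at most $\Gamma\epsilon^2$. The devices are conditionally independent, so its conditional variance is at most

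$$\Big(\sum_j|\beta_j|\Big)^2\sum_n\Big(\frac1{b_n}+\delta_{g,n}\Big)A_n\le CJ^6\sum_n\frac{A_n}{K_n}\le\Gamma^2\epsilon^3 .$$

Unroll the recursion and use orthogonality of martingale differences. This gives

$$\mathbb E\|E^k\|\le(1-\epsilon)^k\tau+2\Gamma\epsilon .$$

Smoothness and the choice of $v^k$ imply

$$F(w^{k+1})\le F(w^k)-\epsilon\|\nabla F(w^k)\|+2\epsilon\|E^k\|+\tau\epsilon^2/2 .$$

Summing over $k$ yields

$$\frac1R\sum_{k<R}\mathbb E\|\nabla F(w^k)\|\le\frac{\Delta+2\tau}{\epsilon R}+4\Gamma\epsilon+\frac{\tau\epsilon}2\le C\Lambda^{4P+3}\epsilon.\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Additional Notation

Let $a\in\mathbb C^{d_0}$ with $d_0\ge2$, and let $u$ be a real unit vector or zero. Write $t=u\cdot a$ and $q=a\cdot a$, using bilinear products. Define

$$\phi_u(a)=\big(C_0+q^2/4-t^3/3\big)^{1/4},\qquad \psi_u(a)=\sqrt e\;t\,e^{-q/2}.$$

For $a=x+iy\in\mathcal T_2$, we have $q^2/4-t^3/3=\|x\|^4/4+O(1+\|x\|^3)$. Choose the absolute constant $C_0$ so that the expression under the root has real part at least $(1+\|x\|^4)/8$ there.

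For real $a$, put $\omega=|t|/\|a\|$, with $\omega=0$ at $a=0$. Then $|\psi_u(a)|\le\omega\le1$. For unit $u$, we have $\psi_u(u)=1$.

Given blocks $a_1,\dots,a_S$ and unit vectors $u_1,\dots,u_S$, define $\psi_j$ and $\omega_j$ blockwise. Set

$$\Pi_j=\prod_{i\le j}\psi_i^2,\qquad h=\sum_{j=1}^S\Pi_{j-1}\,\psi_j(1-\psi_j^2).$$

Let $h_{\le k}$ be the sum of the first $k$ terms. Let $h_{>k}$ be the same construction as $h$ on blocks $k+1,\dots,S$. Thus $h=h_{\le k}+\Pi_kh_{>k}$.

Constants in the next two lemmas are absolute. In particular, they do not depend on $S$ or $d_0$.

### B.2 Key Lemmas

**Lemma 5 (Regularity and leakage).** *On their respective unit tubes, $\nabla\phi_u$, $h$ and $\nabla h$ are bounded by $C$. At real points, $|h|\le\max_j\omega_j$ and*

$$\|\nabla\phi_u-\nabla\phi_0\|\le C\omega^2,\qquad |h-h_{\le k+1}|+\|\nabla(h-h_{\le k+1})\|\le C\max_{j>k}\omega_j^2 .$$

*Proof.* We have

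$$\nabla\phi_u=\tfrac14\big(C_0+q^2/4-t^3/3\big)^{-3/4}(qa-t^2u),\tag{8}$$

which is bounded on the tube. At real points,

$$\|\nabla\phi_u-\nabla\phi_0\|\le\frac{Ct^2}{(1+\|a\|)^3}+\frac{C|t|^3\|a\|^3}{(1+\|a\|)^7}\le C\omega^2.$$

The function $\psi_u$ is bounded on $\mathcal T_3$. Let $f$ be either $\psi_u^2$ or $1-\psi_u^2$. Then $f$ has a bounded Hessian on $\mathcal T_2$ and is nonnegative at real points. Consequently $\|\nabla f(x)\|^2\le Cf(x)$ for real $x$. Taylor's formula gives, for $\|y\|<2$,

$$|f(x+iy)|\le\sqrt{f(x)^2+Cf(x)\|y\|^2}+C\|y\|^2\le f(x)+C'\|y\|^2 .$$

It follows that

$$1\le|\psi_j^2|+|1-\psi_j^2|\le1+C\|\operatorname{Im}a_j\|^2.$$

Induction on the number of blocks now gives

$$\sum_j|\Pi_{j-1}|\,|1-\psi_j^2|\le\prod_j\big(|\psi_j^2|+|1-\psi_j^2|\big)\le e^{C\|\operatorname{Im}a\|^2}.$$

The same product bounds each $|\Pi_k|$. Hence $h$, $h_{>k}$ and $\Pi_k$ are bounded on $\mathcal T_2$. Cauchy's estimate bounds their gradients on $\mathcal T_1$.

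At real points the displayed sum is at most $1$, so $|h|\le\max_j\omega_j$. The corresponding bound holds for $h_{>k+1}$. The last claim follows by applying the product rule to

$$h-h_{\le k+1}=\Pi_k\,\psi_{k+1}^2\,h_{>k+1}.\qquad∎$$

**Lemma 6 (Stationary points reveal the chain).** *There is $\theta_1\in(0,1/16]$ with the following property. For $0<\theta\le\theta_1$, let*

$$f_\theta(a)=\sum_j\phi_{u_j}(a_j)-\theta h(a).$$

*If $a$ is real and $\|\nabla f_\theta(a)\|<\theta/2$, then $\|a_j-u_j\|\le1/2$ for every $j$.*

*Proof.* First consider one block. The field $qa-t^2u$ vanishes only at $0$ and $u$, and its Jacobian at $u$ is the identity. The norm of (8) tends to a positive constant at infinity. Compactness in a plane containing $a$ and $u$ therefore gives

$$\|\nabla\phi_u(a)\|\ge c\min\{1,\|a-u\|\}\qquad(\|a\|\ge1/2).\tag{9}$$

For $\|a\|<1/2$, we claim that

$$\|\nabla\phi_u(a)\|\ge c\|a\|^3,\qquad u\cdot\nabla\phi_u(a)\le C\|a\|^4.\tag{10}$$

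If the component of $a$ orthogonal to $u$ has norm at least $\|a\|/2$, it gives the first inequality. Otherwise $|t|\ge\sqrt3\|a\|/2$, and then $|qt-t^2|\ge c\|a\|^2$. The second inequality follows from $qt-t^2\le q^2/4$.

Now suppose $\|\nabla f_\theta(a)\|<\theta/2$. By Lemma 5, $\sum_j\|\nabla\phi_{u_j}(a_j)\|^2\le C\theta^2$. For small $\theta_1$, inequality (9) implies

$$\sum_{j:\,\|a_j\|\ge1/2}\|a_j-u_j\|^2\le C\theta^2\le1/4 .$$

It remains to exclude blocks of norm less than $1/2$. Let $j$ be the first such block. By (10), $\|a_j\|\le C\theta^{1/3}$. Since $1-\psi_i^2\le C\|a_i-u_i\|^2$, we also have $\Pi_{j-1}\ge1-C\theta^2$. Thus, for small $\theta_1$,

$$u_j\cdot\nabla_{a_j}h=\Pi_{j-1}\big(1-3\psi_j^2+2\psi_jh_{>j}\big)\sqrt e\,(1-t_j^2)e^{-q_j/2}\ge1 .$$

Together with (10), this gives $u_j\cdot\nabla_{a_j}f_\theta\le C\theta^{4/3}-\theta\le-\theta/2$, a contradiction. ∎

### B.3 Main Results

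**Step 1: the losses.** Write $\epsilon=\epsilon_\star$. By (2), (3) and scaling, there are $g_\ell\in\mathcal B$ with

$$\sum_\ell p_\ell g_\ell(0)=\epsilon/2,\qquad \sum_nK_n\|g_{\ell(n)}\|_{\rho_n}^2\le1/\epsilon .$$

Put $\eta_n=\max\{\|g_{\ell(n)}\|_{\rho_n},e^{-\Lambda}\}$, so that $\sum_nK_n\eta_n^2\le2/\epsilon$. Set

$$S=\lceil16/\epsilon\rceil,\qquad \varkappa=\frac{\gamma}{4(1+\bar\rho)},\qquad d_0=\lfloor\varkappa d/S\rfloor.$$

By (4), $S\le17\bar K^{1/3}$. The dimension hypothesis ensures that $d_0\ge\varkappa d/(2S)$ and $d_0\ge16$.

Split $w=(a_1,\dots,a_S,y)$ with $a_j\in\mathbb R^{d_0}$, and define

$$G_\ell(y)=g_\ell\big((1-\varkappa)\sqrt{y\cdot y}\big).$$

Evenness makes this single-valued and holomorphic. Moreover,

$$(\operatorname{Im}\sqrt{y\cdot y})^2=\frac{|y\cdot y|-\operatorname{Re}(y\cdot y)}2\le\|\operatorname{Im}y\|^2.$$

Hence $|G_\ell|\le1$ on $\mathcal T_{1+\varkappa}$, and $\|\nabla G_\ell\|\le1/\varkappa$ on $\mathcal T_1$. At real points, $\|\nabla G_\ell\|\le1$ and $\|\nabla^2G_\ell\|\le2$. Also $\nabla G_\ell(0)=0$.

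Let $\lambda=c\gamma$ with $c$ small, and put

$$B(w)=\lambda\Big(\epsilon\sum_j\phi_{u_j}(a_j)+\sqrt{4+y\cdot y}\Big),\qquad F_\ell(w)=B(w)-\lambda\theta_1G_\ell(y)h(a).$$

By Lemma 5, $\|\nabla F_\ell\|\le C\lambda(\epsilon\sqrt S+1/\varkappa)\le\tau$ on $\mathcal T_1$. Furthermore, $F(0)-\inf F\le C\lambda(\epsilon S+1)\le\Delta$. Thus Assumption 1 holds.

**Step 2: a small gradient reveals $u_S$.** Let $G=\sum_\ell p_\ell G_\ell$. At real points,

$$\lambda^{-1}\|\nabla_yF\|\ge\frac{\|y\|}{\sqrt{4+\|y\|^2}}-\theta_1\min\{1,2\|y\|\}\ge\tfrac14\min\{1,\|y\|\}.$$

Suppose that $\|\nabla F(w)\|<\lambda\theta_1\epsilon/8$. Then $\|y\|\le\epsilon/32$, so $|G(y)-\epsilon/2|\le\|y\|^2\le\epsilon/4$. Consequently $\nabla_aF=\lambda\epsilon\nabla f_\theta$, where $\theta=\theta_1G(y)/\epsilon\in[\theta_1/4,\theta_1]$. Lemma 6 gives

$$\|\nabla F(w)\|<\lambda\theta_1\epsilon/8\quad\Longrightarrow\quad\|a_S-u_S\|\le1/2 .\tag{11}$$

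**Step 3: the oracles.** For real $w$, put $s=(1-\varkappa)\|y\|$ and

$$\eta_\ell(w)=\max\{\|g_\ell\|_{s+\gamma/2},e^{-\Lambda}\}.$$

Apply Lemma 1 and Cauchy's estimate on the disc of radius $\gamma/2$ about $s$. They give

$$|G_\ell(y)|+\|\nabla G_\ell(y)\|\le C\eta_\ell(w)/\gamma .\tag{12}$$

If $w\in\mathcal G_n$, each coordinate has magnitude at least $\delta_n/2$. Hence $s\ge(1-\varkappa)^2\rho_n\ge\rho_n-\gamma/2$, and

$$\eta_{\ell(n)}(w)\le\eta_n .\tag{13}$$

A pass draws $U$ uniformly from $[0,1]$ and, independently, $Z\sim\mathcal N(0,\sigma^2I/(2d))$. It returns

$$\nabla B(w)-\frac{\mathbf 1\{U\le\eta_\ell(w)^2\}}{\eta_\ell(w)^2}\,\lambda\theta_1\nabla(G_\ell h)(w)+Z.\tag{14}$$

This is unbiased. By (12) and Lemma 5, its variance is at most $C\lambda^2/\gamma^2+\sigma^2/2\le\sigma^2$. Thus Assumption 2 holds.

**Step 4: a virtual run.** Draw $u_1,\dots,u_S$ independently and uniformly from the unit sphere. Order the passes of the scheme sequentially. Draw in advance the variable $U$ for each of the $K_n$ possible passes of each device $n$.

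Call such a pass *marked* if $U\le\eta_n^2$. By (13), the middle term of (14) vanishes on unmarked passes. The expected number of marked passes is at most $2/\epsilon$. With probability at least $7/8$, fewer than $S$ are marked. Condition on values of the $U$'s with this property.

Define a virtual run of the same scheme. At a pass preceded by exactly $k$ marked passes, modify (14) in two ways:

- replace $\phi_{u_j}$ by $\phi_0$ for all $j>k$;
- replace $h$ by $h_{\le k+1}$.

The likelihood of a virtual history containing $k$ marked passes depends only on $u_1,\dots,u_k$. Given that history, the remaining vectors are still independent and uniform. At the next query, therefore,

$$\mathbb E[\omega_j^4\mid\text{history}]\le3/d_0^2\qquad(j>k).$$

The virtual output is independent of $u_S$. The event $\|a_S-u_S\|\le1/2$ forces $\omega_S^2\ge3/4$. For the virtual output, its probability is thus at most $4/(3d_0)\le1/8$.

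**Step 5: comparison of the runs.** Given the $u_j$, the $U$'s and the query, the true and virtual replies are Gaussian with the same covariance. By Lemma 5 and (12), the squared distance between their means is at most

$$C\sum_{j>k}\omega_j^4\quad\text{on unmarked passes},\qquad Ce^{2\Lambda}\sum_{j>k}\omega_j^4\quad\text{on marked passes}.$$

There are at most $\bar K$ passes and fewer than $S$ marked ones, and $e^{2\Lambda}=e^4\bar K$. The chain rule for relative entropy, applied to the joint law of the $u_j$ and the run, gives

$$\mathrm{KL}(\text{virtual}\,\|\,\text{true})\le\frac{Cd\bar KS^2}{d_0^2}\le\frac{C\bar KS^4\Lambda^4}{d}\le\frac{C\bar K^3}{d}.$$

Take the constant in the dimension hypothesis large enough. Pinsker's inequality then bounds the total variation distance by $1/8$.

Removing the conditioning, the true output satisfies $\|\hat a_S-u_S\|\le1/2$ with probability at most $3/8$. By (11),

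$$\mathbb E\|\nabla F(\hat w)\|\ge\lambda\theta_1\epsilon/16=c\Lambda^{-2}\epsilon_\star .$$

Some fixed choice of $u_1,\dots,u_S$ attains at least this average. ∎

## Appendix C. Proofs of Proposition 1 and the Corollaries

*Proposition 1.* The case $\rho=0$ is immediate. For $\rho>0$, let

$$\zeta(s)=\frac{\cosh(\pi s/2)}{\cosh(\pi\rho/2)}.$$

This maps the strip into the right half-plane and its boundary lines into the imaginary axis. The preimage of $[1,\infty)$ is the pair of real rays $|s|\ge\rho$.

The function $\frac2\pi\operatorname{Re}\arcsin\zeta(s)$ is bounded and harmonic off these rays. It equals $1$ on the rays and $0$ on the boundary lines, so it is the harmonic measure of the rays. Its value at zero is $\alpha(\rho)$. The two-constants theorem gives the upper bound.

For the lower bound, take

$$g(s)=\eta\cosh\Big(\frac2\pi\log\frac1\eta\,\cdot\arccos\zeta(s)\Big).$$

On $[1,\infty)$, the two boundary values of $\arccos$ are opposite imaginary numbers. Hence $g$ extends holomorphically across the rays, where $|g|\le\eta$. It is even and real on $\mathbb R$. Since $0\le\operatorname{Re}\arccos\zeta\le\pi/2$, we have $|g|\le1$. Finally, $g(0)\ge\frac12\eta\cdot\eta^{-(1-\alpha)}=\frac12\eta^\alpha$. ∎

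*Corollary 1.* The first claim is Theorem 2. Under the stated condition, $K_{\min}\ge\epsilon_\star^{-2}/2$, so Theorem 1 gives error $\widetilde O(\epsilon_\star)$. The delay is at most $\max_nK_nt_n+\epsilon_\star^{-2}\max_nT_n^{cm}\le2T$. ∎

*Corollary 2.* For a common budget $k\ge1$, Hölder's inequality evaluates (5) as $(N_\alpha k)^{-\alpha/2}$. For a shared loss, Proposition 1 gives the same estimate of $\Omega$ with $N_\alpha=N$.

Put $\epsilon_0=(N_\alpha K)^{-\alpha/(2+\alpha)}$. The hypothesis says that $\epsilon_0\ge K^{-1/2}$. Thus $\epsilon_0K\ge1$, and $\Omega(\epsilon_0K)\in[\epsilon_0/2,\epsilon_0]$. Monotonicity gives $\epsilon_\star\in[\epsilon_0/2,\epsilon_0]$. Apply Theorems 1 and 2. ∎

*Corollary 3.* The claim for each device alone is Corollary 2 with $N=1$.

Write $\alpha_i=\alpha(\rho_i)$, and slit the strip along the real rays $|s|\ge\rho_1$. Let $\alpha'>0$ be the harmonic measure at zero of the part $|s|\ge\rho_2$ of these slits. The two-constants theorem gives

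$$\Omega(\epsilon K_1,\epsilon K_2)\le(\epsilon K_1)^{-(\alpha_1-\alpha')/2}(\epsilon K_2)^{-\alpha'/2}.$$

Substituting in (3) and using $K_i\ge\theta^{-1-2/\alpha_i}$, we obtain

$$\epsilon_\star\le\theta^{1+\kappa'},\qquad \kappa'=\frac{2\alpha'}{2+\alpha_1}\Big(\frac1{\alpha_2}-\frac1{\alpha_1}\Big)>0 .$$

Since $K_{\min}^{-1/2}\le\theta^{3/2}$, Theorem 1 gives the claim with $\kappa=\min\{\kappa',1/2\}$. ∎
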